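# A Short Proof of Posterior Contraction for Deep Gaussian Process Priors in Nonlinear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the theorem of Abraham and Deo that a deep Gaussian process posterior adapts to compositional structure in nonlinear inverse problems. A union bound shows that the rounded wavelet coefficients of each layer are sparse. This one estimate controls both the complexity of the prior and its mass near the truth, and Jensen's inequality then gives contraction without tests. We also correct the printed theorem in two places, and show by counterexamples that both corrections are necessary. Neither changes the contraction rates for Darcy's problem or the Schrödinger equation. A short proof of the accompanying lower bound for Whittle–Matérn priors is included.

## 1. Introduction

A deep Gaussian process (DGP) prior [6] draws a function by composing Gaussian processes. It suits signals that are compositions of smooth or low-dimensional maps, which can be estimated much faster than their ambient dimension suggests [18]. Finocchio and Schmidt-Hieber [10] proved that a DGP posterior attains such rates in regression, and Abraham and Deo [1] extended this to nonlinear inverse problems.

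The leading example in [1] is Darcy's problem, in which a diffusivity $f$ is inferred from noisy values of the solution of
$$\nabla\cdot(f\nabla u)=g\ \text{ in }\mathcal O\subset\mathbb R^d,\qquad u=0\ \text{ on }\partial\mathcal O.\tag{1.1}$$
For this problem their results have the following consequence.

**"Theorem".** *Let $d$ be large and $\alpha>d/2+2$ an integer. There are an $\alpha$-smooth diffusivity $f^*$ of generalised additive form and exponents $a>b>0$ such that the DGP posterior concentrates within $L^2$-distance $n^{-a}$ of $f^*$, while the posterior of the rescaled $\alpha$-smooth Whittle–Matérn prior concentrates outside distance $n^{-b}$.*

The main result behind this statement is the general contraction theorem [1, Theorems 4.1 and 4.2]. Its proof builds on [10]. It uses entropy bounds for Sobolev balls, the Li–Linde small ball theorem, Borell's inequality, the Gaussian correlation inequality and Hellinger tests. These are combined by a partition entropy argument over a grid of smoothness parameters.

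Our proof uses none of these tools. It has three steps.

1. Round the wavelet coefficients of a component to a fixed grid. By a union bound, few of them are non-zero. The component therefore lies in one of a small number of small cells, and the cells do not depend on its smoothness.
2. Two independent draws fall in the same cell with probability at least about one over the number of cells. Their difference is a multiple of a single draw in law, so this is already a small ball estimate.
3. One Gaussian integral bounds the posterior mass of any small set far from the truth. Sum this bound over the cells.

Several ideas are borrowed. Taking square roots of posterior masses is due to Walker [19] and Walker, Lijoi and Prünster [20]. Jiang [16] proves a bound close to our Lemma A.1 using tests. Coding by sparse rounded coefficients is standard in compression [8], and the link between quantisation and small balls is known [7]. We handle the structure penalty as in [10, 1]. Among related results, Castillo and Randrianarisoa [5] avoid entropy conditions for another DGP prior by tempering the likelihood or randomising the noise variance, which changes the posterior. Giordano and Szabó [14] obtain adaptation to smoothness in inverse problems using sieves and tests.

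Sections 2 and 3 describe the model and the prior. Section 4 states the contraction theorems and the two corrections, Section 5 gives the lower bound, and Section 6 discusses the method. The proofs are in Appendix A, with the whole proof of the main theorem in A.1 and A.2. Appendix B contains the PDE estimates.

## 2. Setting

### 2.1. Notation

We write $H^\alpha$ and $C^\beta$ for Sobolev and Hölder spaces, normed as in [1]. Thus $\|z\|_{C^\beta}$ is the sum of the supremum norms of all partial derivatives of order at most $\beta$, plus the top-order Hölder seminorms when $\beta\notin\mathbb N$. Positive constants $c,C$ do not depend on $n$ and may change from line to line. Throughout, $\ell=\log n$.

### 2.2. A General Non-Linear Inverse Problem

Let $\mathcal O\subset\mathbb R^d$ be a bounded smooth domain, with uniform distribution $\mu$. Let $\Theta$ be a set of functions containing the true parameter $\theta^*$ and all prior draws. Given a forward map $\mathcal G:\Theta\to L^2(\mathcal O)$, the data $D_n=(Y_i,X_i)_{i\le n}$ are
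$$Y_i=\mathcal G(\theta)(X_i)+\epsilon_i,\qquad X_i\sim\mu,\quad \epsilon_i\sim N(0,1),$$
with all $X_i,\epsilon_i$ independent. Write $p_\theta$ for the density of $D_n$ and $E_\theta$ for expectation. The posterior is $\Pi(d\theta\mid D_n)\propto p_\theta\,\Pi(d\theta)$, and the prediction distance is
$$\rho(\theta,\theta')=\|\mathcal G(\theta)-\mathcal G(\theta')\|_{L^2(\mu)}.$$
Fix $\beta\ge1$. The conditions of [1] are as follows.

**Condition 2.1 (Boundedness).** $\sup_{\theta\in\Theta}\|\mathcal G(\theta)\|_\infty\le U<\infty$.

**Condition 2.2 (Lipschitz continuity).** For every $M$ there is $L$ such that $\rho(\theta,\theta')\le L\|\theta-\theta'\|_\infty$ whenever $\theta,\theta'\in\Theta$ have $C^\beta$-norm at most $M$.

**Condition 2.3 (Stability).** There are $L',\xi,\zeta>0$ such that, for all small $r>0$, all $M\ge1$ and all $\theta\in\Theta$,
$$\|\theta\|_{C^\beta}\le M,\quad\rho(\theta,\theta^*)\le r\quad\Longrightarrow\quad\|\theta-\theta^*\|_{L^2}\le L'M^\xi r^\zeta .$$

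### 2.3. Examples

In *Darcy's problem*, $\mathcal G(\theta)$ solves (1.1) with $f=K_{\min}+e^\theta$, where $K_{\min}>0$ and $g$ is smooth and positive on $\bar{\mathcal O}$. In the *Schrödinger problem*, $\mathcal G(\theta)$ solves $\frac12\Delta u=e^\theta u$ with given smooth positive boundary values.

### 2.4. Compositional Functions

A *graph* $\lambda$ consists of:

- a depth $q\ge0$;
- dimensions $d_0=d$, $d_1,\dots,d_q\le d$ and $d_{q+1}=1$;
- sets $\mathcal S_{ij}\subset\{1,\dots,d_i\}$ of size $t_i\ge1$, for $0\le i\le q$ and $1\le j\le d_{i+1}$.

A function with this graph has the form
$$\theta=\theta_q\circ\dots\circ\theta_0,\qquad \theta_i(x)=\big(\theta_{ij}(x_{\mathcal S_{ij}})\big)_j .$$
The *components* $\theta_{ij}$ are defined on $[-1,1]^{t_i}$ and take values in $[-1,1]$ unless $i=q$. In the first layer, $[-1,1]$ is replaced by a fixed larger interval if this is needed to contain $\mathcal O$. The number of layers and the number of components are both at most $|\mathbf d|_1=d_0+\dots+d_q$.

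A *structure* is a pair $\eta=(\lambda,\boldsymbol\alpha)$, and $\Omega'$ is the set of structures with $\alpha_i\in I(t_i)=(\beta+t_i/2,\alpha^+]$ for all $i$. Here $\alpha^+>\beta+d/2$ is fixed. (The interval is written as closed in [1], but the proof there uses the strict inequality.) The class $\Theta(\eta,K)$ consists of the functions with graph $\lambda$ and $\|\theta_{ij}\|_{H^{\alpha_i}}\le K$ for all $i,j$.

## 3. Deep Gaussian Process Prior

We use the prior of [1]. Set
$$\varepsilon_n^{\alpha,t}=n^{-\frac{\alpha}{2\alpha+t}},\qquad N_{\alpha,t}=n(\varepsilon_n^{\alpha,t})^2=n^{\frac t{2\alpha+t}},\qquad \varepsilon_n^\eta=\max_i\varepsilon_n^{\alpha_i,t_i}.$$

### 3.1. Elementary Process

Let $W_{\alpha,t}$ be a centred Gaussian process on $[-1,1]^t$ whose reproducing kernel Hilbert space (RKHS) $\mathbb H$ satisfies
$$c\|f\|_{H^\alpha}\le\|f\|_{\mathbb H}\le C\|f\|_{H^\alpha}.\tag{3.1}$$
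As in [1], the constants do not depend on $\alpha$. Let $\Pi_{\alpha,t}$ be the law of $Z=N_{\alpha,t}^{-1/2}W_{\alpha,t}$ conditioned on the set
$$\mathcal C=\{z:\|z\|_\infty\le1,\ \|z\|_{C^\beta}\le M_0\}.$$
In the last layer the constraint $\|z\|_\infty\le1$ is omitted. We call a component *admissible* if it lies in $\mathcal C$.

The proof of the main theorem needs the upper bound in (3.1) only for the true components. It therefore also covers the first-layer cutoff suggested in [1], when the true first-layer components are supported where the cutoff equals one.

### 3.2. Structure Hyperprior and the DGP Prior

Let $\gamma$ be a fixed distribution on $\Omega'$ which charges every graph and, given the graph, makes the $\alpha_i$ independent and uniform on $I(t_i)$. Define
$$\pi(d\eta)\propto e^{-\Psi_n(\eta)}\gamma(d\eta),\qquad\Psi_n(\eta)=n(\varepsilon_n^\eta)^2+e^{e^{|\mathbf d|_1}}.$$
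The DGP prior $\Pi$ draws $\eta\sim\pi$, then draws independent components $\theta_{ij}\sim\Pi_{\alpha_i,t_i}$ and composes them.

## 4. Contraction Rates

Fix $\eta^*\in\Omega'$ and $K>0$. Let $C_*$ bound the norms of the embeddings $H^{\alpha_i^*}\subset C^\beta$. Let $L(M)\ge1$ be a Lipschitz constant for $\mathcal G$, as in Condition 2.2, on the set
$$\{\theta\in\Theta:\|\theta\|_\infty\le M_0,\ \|\theta\|_{C^\beta}\le M\}.$$
In both examples $L$ can be taken independent of $M$; see Appendix B.

**Theorem 4.1.** *Assume Conditions 2.1 and 2.2. There is a constant $\kappa=\kappa(\beta,\mathcal O)\ge0$, equal to $0$ when $\beta=1$, with the following property. Let $M_0\ge\max\{1+C_*K,\ e^{\beta(d+4)^2}\}$, let $\delta>\log M_0$, and put $M_n=(\log n)^{\delta+\kappa}$. Then*
$$\sup_{\theta^*\in\Theta(\eta^*,K)}E_{\theta^*}\Pi\big(\rho(\theta,\theta^*)\ge L(M_n)(\log n)^\delta\varepsilon_n^{\eta^*}\mid D_n\big)\to0,\tag{4.1}$$
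$$\sup_{\theta^*\in\Theta(\eta^*,K)}E_{\theta^*}\Pi\big(\|\theta\|_{C^\beta}\ge M_n\mid D_n\big)\to0.\tag{4.2}$$
*If $L$ is bounded, the factor $L(M_n)$ may be deleted.*

The $L^2$ rate follows with exactly the exponents of [1, Theorem 4.2].

**Theorem 4.2.** *Suppose in addition that $L$ is bounded and that Condition 2.3 holds uniformly over $\theta^*$ in a set $\Theta^*\subset\Theta(\eta^*,K)$. If $M_0$ also exceeds a constant depending on $\beta$, $\mathcal O$ and $\xi/\zeta$, then for every $\delta>\log M_0$,*
$$\sup_{\theta^*\in\Theta^*}E_{\theta^*}\Pi\big(\|\theta-\theta^*\|_{L^2}\ge L'(\log n)^{\delta(\xi+\zeta)}(\varepsilon_n^{\eta^*})^\zeta\mid D_n\big)\to0 .$$

Theorem 4.1 is printed in [1] without the factor $L(M_n)$ and with $\kappa=0$. The proof there builds tests from supremum-norm covers as though $L$ were bounded. It also bounds the $C^\beta$-norm of a composition by the product of the norms, which fails for $\beta=2$. Neither point can be repaired without changing the statement.

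**Proposition 4.3.** *Let $d=1$ and $\beta=2$. There are $\alpha^+,\gamma,\eta^*,K$ such that, for every large $M_0$, each of the following occurs for some forward map satisfying Conditions 2.1–2.3.*

*(a) $L$ is bounded, but (4.2) with $\kappa=0$ fails whenever $\log M_0<\delta<\log(3M_0/2)$.*

*(b) Without the factor $L(M_n)$, (4.1) fails for every $\delta$.*

These examples also meet the two further assumptions of [1], that $\int\sqrt{\gamma(\eta)}\,d\eta<\infty$ and that $\theta^*$ is supported in a fixed compact set. Our theorems need neither assumption.

## 5. Sub-Optimality of Gaussian Priors

Consider Darcy's problem with $\mathcal O\supset[-1,1]^d$. Let $W$ be a Whittle–Matérn process with RKHS $H^\tau(\mathcal O)$, and let $\chi$ be a smooth cutoff equal to one on $[-1,1]^d$. Write $\tilde\Pi^\tau$ for the law of $n^{-d/(4\tau+4+2d)}\chi W$, the prior of [13]. The following is [1, Theorem 5.1].

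**Theorem 5.1.** *Let $\alpha,\tau>2+d/2$ be integers and $K>0$. There are $a>0$ and parameters $\theta^*=\theta_n^*$ of the form $F^*(x_1+\dots+x_d)$, with $\|F^*\|_{H^\alpha(\mathbb R)}\le K$ and $\operatorname{supp}F^*\subset[-d,d]$, such that*
$$E_{\theta^*}\tilde\Pi^\tau\big(\|\theta-\theta^*\|_{L^2}\le a\,n^{-\frac{\alpha}{2\alpha+2+d}}\mid D_n\big)\to0 .$$
*If $\tau\le\alpha$, this holds for any fixed $\theta^*\in H^\alpha(\mathcal O)$ supported in $[-1,1]^d$, with $a$ depending on $\theta^*$.*

Theorems 4.2 and 5.1 give the "Theorem" of the introduction for every $d\ge6$; see Appendix A.4.

## 6. Further Discussion

The proof is short because it is generous with logarithms. Counting sparse vectors loses a power of $\log n$ that depends only on $d$. The unknown depth already costs $(\log n)^{\log M_0}$, and this absorbs the loss once $M_0$ is large. For the same reason, the method does not recover the remark in [1] that the logarithms can be removed when the depth is bounded.

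## Appendix A. Proofs

### A.1. Proof of Theorem 4.1

#### A.1.1. A Bound on Posterior Mass

The first lemma holds for any prior. Events may involve latent variables, such as the structure and components of a DGP draw.

**Lemma A.1.** *Assume Condition 2.1. Suppose $\rho(\theta,\theta^*)\le s$ on an event $B$ with $\Pi(B)\ge e^{-ns^2}$. Then, with constants depending only on $U$:*

*(i) $E_{\theta^*}\Pi(A\mid D_n)\le\Pi(A)^{1/2}e^{Cns^2}$ for every event $A$;*

*(ii) $E_{\theta^*}\Pi(A\mid D_n)\le e^{Cns^2-cnr^2}$ if $A$ has $\rho$-diameter at most $s$ and $\rho(\theta,\theta^*)\ge r$ on $A$.*

*Proof.* We first show that, for any four parameters,
$$\int\frac{p_{\theta_1}p_{\theta_2}}{\sqrt{p_{\theta_1'}p_{\theta_2'}}}\le\exp\big\{-cn\rho(\theta_1,\theta_2)^2+Cn\rho(\theta_1,\theta_1')^2+Cn\rho(\theta_2,\theta_2')^2\big\}.\tag{A.1}$$
Take one observation and fix its design point. Let $\Delta$ and $\Delta_i$ be the values there of $\mathcal G(\theta_1)-\mathcal G(\theta_2)$ and $\mathcal G(\theta_i')-\mathcal G(\theta_i)$. Completing the square, the integral over the response equals
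$$\exp\Big\{-\frac{\Delta^2}8+\frac{\Delta(\Delta_1-\Delta_2)}4+\frac{(\Delta_1+\Delta_2)^2}8+\frac{\Delta_1^2+\Delta_2^2}4\Big\}\le e^{-\Delta^2/16+\Delta_1^2+\Delta_2^2}.$$
All three differences are bounded by $2U$, so this is at most $1-c\Delta^2+C\Delta_1^2+C\Delta_2^2$. Integrating over the design point and taking the $n$th power gives (A.1).

We may assume $\Pi(A)>0$. Let $p_A=\Pi(A)^{-1}\int_Ap_\theta\,d\Pi$, and define $p_B$ likewise. Since probabilities are at most one,
$$\Pi(A\mid D_n)\le\sqrt{\frac{\Pi(A\mid D_n)}{\Pi(B\mid D_n)}}=\sqrt{\frac{\Pi(A)}{\Pi(B)}}\sqrt{\frac{p_A}{p_B}} .$$
For (i), apply Cauchy–Schwarz, Jensen's inequality and (A.1):
$$\Big(E_{\theta^*}\sqrt{p_A/p_B}\Big)^2\le\int\frac{p_{\theta^*}^2}{p_B}\le\sup_{\theta\in B}\int\frac{p_{\theta^*}^2}{p_\theta}\le e^{Cns^2}.\tag{A.2}$$
For (ii), apply Jensen's inequality to $p_A^{-1/2}$ and to $p_B^{-1/2}$, and then (A.1):
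$$E_{\theta^*}\sqrt{p_A/p_B}=\int\frac{p_A\,p_{\theta^*}}{\sqrt{p_A\,p_B}}\le\sup_{\theta,\theta'\in A,\ \theta''\in B}\int\frac{p_\theta\,p_{\theta^*}}{\sqrt{p_{\theta'}p_{\theta''}}}\le e^{Cns^2-cnr^2}.\qquad\square$$

#### A.1.2. Counting Cells

Take an orthonormal wavelet basis $(\psi_\nu)$ of the $t$-dimensional cube, with regularity above $\lceil\alpha^+\rceil$. Write $|\nu|$ for the level of $\nu$; at most $C2^{kt}$ indices have level at most $k$. Put $c_\nu(z)=2^{|\nu|t/2}\langle z,\psi_\nu\rangle$. We use the standard inequalities [12, Section 4.3]
$$|c_\nu(z)|\le C2^{-|\nu|}\|z\|_{C^1},\qquad \|z\|_{C^s}\le C\sum_k2^{ks}\max_{|\nu|=k}|c_\nu(z)|\quad(s=0,\beta),\tag{A.3}$$
$$\sum_\nu2^{|\nu|(2\alpha-t)}c_\nu(z)^2\le C\|z\|_{H^\alpha}^2.\tag{A.4}$$
By interpolation, the last constant is uniform over $\alpha\le\alpha^+$.

Let $T$ be a continuous linear functional and $Z=N_{\alpha,t}^{-1/2}W_{\alpha,t}$. By (3.1), the variance of $T(Z)$ satisfies
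$$\sigma^2\le CN_{\alpha,t}^{-1}\sup\{T(f)^2:\|f\|_{H^\alpha}\le1\}.\tag{A.5}$$
Tilting the law of $Z$ by $e^{T(Z)}$ translates it. By Anderson's inequality [2, Theorem 2.8.10], a translation cannot increase the probability of the symmetric convex set $\mathcal C$. Hence $E[e^{T(Z)}\mid Z\in\mathcal C]\le e^{\sigma^2/2}$. Applying this to multiples of $T$ gives
$$\Pi_{\alpha,t}(T\ge x)\le e^{-x^2/(2\sigma^2)},\qquad x>0.\tag{A.6}$$

**Lemma A.2.** *Fix $a\ge0$ and put $b=a+d(a+6)/2+2$. For all large $n$, all $t\le d$ and all $1\le N\le n$, there is a family of at most $e^{N\ell^b}$ disjoint Borel sets of functions, called cells, with these properties. Each cell has $\|\cdot\|_\infty$-diameter at most $\sqrt{N/n}$. For every $\alpha\in I(t)$ with $N_{\alpha,t}\le N\ell^a$, their union has $\Pi_{\alpha,t}$-probability at least $1-e^{-N\ell^a}$.*

*Proof.* Let $h=\ell^{-2}\sqrt{N/n}$ and $m=\lceil N\ell^{b-2}\rceil$. The *code* of $z$ is the integer sequence obtained by rounding each $c_\nu(z)/h$ towards zero. A cell consists of all $z$ with $\|z\|_{C^1}\le M_0$ that share a given code with at most $2m$ non-zero entries.

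*Number and size.* If $\|z\|_{C^1}\le M_0$, then (A.3) gives $|c_\nu(z)|/h<n2^{-|\nu|}$. So the entries of the code are bounded by $n$ and vanish outside a fixed set of $Cn^d$ positions. There are therefore at most $(Cn^{d+1})^{2m}\le e^{N\ell^b}$ cells. By (A.3), each has diameter at most
$$C\sum_k\min(h,2^{-k})\le Ch\ell\le\sqrt{N/n}.$$

*Probability.* Order the positions by level. Beyond the first $m$ of them we have $2^{|\nu|t}\ge cm$. If an admissible $z$ lies in no cell, its code is non-zero on a set $S$ of $m$ such positions. For some choice of signs,
$$T(z):=\sum_{\nu\in S}\pm c_\nu(z)\ge mh .$$
There are at most $(2Cn^d)^m\le e^{Cm\ell}$ such functionals. By (A.5), Cauchy–Schwarz and (A.4), each has variance
$$\sigma^2\le\frac{Cm}{N_{\alpha,t}}\,m^{-\frac{2\alpha-t}t}=Cm\,\frac{N_{\alpha,t}}n\Big(\frac{N_{\alpha,t}}m\Big)^{\frac{2\alpha-t}t}\le Cm\,\frac{N\ell^a}n\,\ell^{-(a+6)}=\frac{Cmh^2}{\ell^2}.$$
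Here we used $N_{\alpha,t}^{(2\alpha+t)/t}=n$, then $N_{\alpha,t}/m\le\ell^{-d(a+6)/2}$ and $(2\alpha-t)/t\ge2/d$. By (A.6) and the union bound, the probability of lying in no cell is at most
$$e^{Cm\ell-cm\ell^2}\le e^{-m}\le e^{-N\ell^a}.\qquad\square$$

#### A.1.3. Small Ball Probability

**Lemma A.3.** *Fix $\alpha_0>\beta+t/2$. For all large $n$, all $\alpha\in[\alpha_0,\alpha^+]$ and all admissible $f\in H^\alpha$ with $\|f\|_{C^\beta}\le M_0-1$,*
$$\Pi_{\alpha,t}\big(\|z-f\|_\infty\le M_0\varepsilon_n^{\alpha,t}\big)\ge\exp\big\{-CN_{\alpha,t}(\ell^{3d+2}+\|f\|_{H^\alpha}^2)\big\}.$$

*Proof.* Write $N=N_{\alpha,t}$ and $\varepsilon=\varepsilon_n^{\alpha,t}$. Let $Z,Z'$ be independent copies of $N^{-1/2}W_{\alpha,t}$. By (A.3)–(A.5) and the usual bound on the expected maximum of Gaussian variables,
$$E\|Z\|_{C^\beta}\le CN^{-1/2}\sum_k2^{-k(\alpha_0-\beta-t/2)}\sqrt{k+1}\to0 .$$
So $F=\{\|z\|_{C^\beta}\le1/2\}\subset\mathcal C$ has probability tending to one, uniformly in $\alpha$. The cells $Q$ of Lemma A.2 with $a=0$ then satisfy $\sum_QP(Z\in F\cap Q)\ge1/2$.

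Let $V=\{\|z\|_\infty\le\varepsilon,\ \|z\|_{C^\beta}\le1\}$. If $Z$ and $Z'$ lie in the same set $F\cap Q$, then $(Z-Z')/\sqrt2\in V$. This variable has the law of $Z$, so by Cauchy–Schwarz
$$P(Z\in V)\ge\sum_QP(Z\in F\cap Q)^2\ge\tfrac14e^{-N\ell^{3d+2}} .$$
Every element of $(1-\varepsilon)f+V$ is admissible and lies within $M_0\varepsilon$ of $f$. Since $V$ is symmetric, the Cameron–Martin inequality [12, Corollary 2.6.18] gives
$$P\big(Z\in(1-\varepsilon)f+V\big)\ge e^{-N\|f\|_{\mathbb H}^2/2}\,P(Z\in V).$$
Conditioning on $\mathcal C$ only increases this probability, and (3.1) finishes the proof. $\square$

#### A.1.4. Compositions

We recall the interpolation inequality and the chain rule for Hölder functions on cubes [15, Appendix A]:
$$\|z\|_{C^1}\le C_1\|z\|_\infty^{1-1/\beta}\|z\|_{C^\beta}^{1/\beta},\qquad\|z\circ g\|_{C^\beta}\le C_2\|z\|_{C^\beta}\big(1+\|g\|_{C^1}^\beta+\|g\|_{C^\beta}\big).$$
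The constants depend only on $\beta$ and the cubes, and we take $C_2\ge C_1^\beta\ge1$. Put
$$\Lambda=\min\{M_0,\ C_1M_0^{1/\beta}\}.$$
Let $\kappa=0$ if $\beta=1$, and $\kappa=\log(2C_2)$ otherwise.

**Lemma A.4.** *Let $\theta,\theta'$ have the same graph, of depth $q$, and admissible components. Then $\|\theta\|_\infty\le M_0$, and with $C$ independent of $q$,*
$$\|\theta-\theta'\|_\infty\le(q+1)M_0\Lambda^q\max_{i,j}\|\theta_{ij}-\theta'_{ij}\|_\infty,\qquad\|\theta\|_{C^\beta}\le C(e^\kappa M_0)^q .$$

*Proof.* The last layer is bounded by $M_0$ and is $M_0$-Lipschitz for the maximum norm. By interpolation, every other layer is $\Lambda$-Lipschitz. Replacing one layer at a time, as in [18], gives the bound on $\theta-\theta'$.

For $g_i=\theta_i\circ\dots\circ\theta_0$ we also get $\|g_i\|_{C^1}\le C\Lambda^i$, which settles the case $\beta=1$. In general $\Lambda^\beta\le C_2M_0$, so the chain rule gives
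$$\|g_i\|_{C^\beta}\le C_2M_0\|g_{i-1}\|_{C^\beta}+C(C_2M_0)^i.$$
Hence $\|g_q\|_{C^\beta}\le C(q+1)(C_2M_0)^q\le C(2C_2M_0)^q$. $\square$

#### A.1.5. Conclusion of the Proof

Write $\varepsilon=\varepsilon_n^{\eta^*}$ and $N=n\varepsilon^2$, which is a positive power of $n$ below $\sqrt n$. All estimates below hold for large $n$, uniformly over $\theta^*\in\Theta(\eta^*,K)$.

*Step 1: prior mass near the truth.* Let $\mathcal I$ be the set of structures with the true graph and $\alpha_i\in[\alpha_i^*-1/\ell,\alpha_i^*]$ for all $i$. Then $\gamma(\mathcal I)\ge c\ell^{-q^*-1}$, and $N_{\alpha_i,t_i}\le eN$ on $\mathcal I$. Thus $\int_{\mathcal I}e^{-\Psi_n}d\gamma\ge e^{-3N}$, and the normalising constant of $\pi$ lies in $[e^{-3N},1]$. It follows that
$$\pi(\mathcal I)\ge e^{-3N},\qquad\pi(\Psi_n>x)\le e^{3N-x}.\tag{A.7}$$
For $\eta\in\mathcal I$, apply Lemma A.3 to each true component. Then apply Lemma A.4 and Condition 2.2 at the fixed depth $q^*$. This gives
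$$\Pi\big(\rho(\theta,\theta^*)\le C\varepsilon\big)\ge e^{-CN\ell^{3d+2}}.$$
So Lemma A.1 applies whenever $ns^2\ge CN\ell^{3d+2}$.

*Step 2: discarding a negligible event.* Take the cells of Lemma A.2 with $a=3d+3$, so that $b+1=\frac32(d+1)(d+4)$. Let $G$ be the event that $\Psi_n(\eta)\le N\ell^a$ and every component lies in a cell. The bound on $\Psi_n$ implies
$$N_{\alpha_i,t_i}\le N\ell^a\ \text{ for all } i,\qquad|\mathbf d|_1\le\log\ell .$$
By (A.7) and Lemma A.2, $\Pi(G^c)\le(e^{3N}+\log\ell)e^{-N\ell^a}$. Lemma A.1(i) therefore gives
$$E_{\theta^*}\Pi(G^c\mid D_n)\le\exp\{CN\ell^{a-1}-N\ell^a/2\}\to0 .$$
On $G$, Lemma A.4 gives $\|\theta\|_{C^\beta}\le C\ell^{\kappa+\log M_0}<M_n$. This proves (4.2).

*Step 3: summing over cells.* Partition $G$ according to the graph and the cell of each component. Each layer of a graph can be chosen in boundedly many ways, so the number of classes is at most
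$$\big(Ce^{N\ell^b}\big)^{\log\ell}\le e^{N\ell^{b+1}}.$$
By Lemma A.4, each class has $\rho$-diameter at most
$$s=L(M_n)\,M_0(\log\ell)\,\ell^{\log\Lambda}\,\varepsilon .$$
Our choice of $M_0$ gives $2\log\Lambda\ge2(d+4)^2>b+1$, and hence $ns^2\ge N\ell^{b+1}$.

Let $\delta'>\log\Lambda$ and $r=L(M_n)\ell^{\delta'}\varepsilon$, so that $s=o(r)$. Apply Lemma A.1(ii) to the part of each class on which $\rho(\theta,\theta^*)\ge r$, and sum:
$$E_{\theta^*}\Pi\big(G\cap\{\rho(\theta,\theta^*)\ge r\}\mid D_n\big)\le e^{Cns^2-cnr^2}\to0.\tag{A.8}$$
Since $\Lambda\le M_0$, we may take $\delta'=\delta$, which proves (4.1). If $L$ is bounded, take $\delta'$ slightly smaller than $\delta$ to absorb it. $\square$

### A.2. Proof of Theorem 4.2

We have $\log\Lambda+\kappa\xi/\zeta\le\log M_0$. For $\beta=1$ this holds because $\kappa=0$. For $\beta>1$ it holds once $M_0$ is large, because $\Lambda\le C_1M_0^{1/\beta}$. So we may choose $\delta'$ with $\log\Lambda<\delta'<\delta-\kappa\xi/\zeta$.

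By Step 2, (A.8) and Condition 2.3, the posterior concentrates on parameters with
$$\|\theta-\theta^*\|_{L^2}\le C\ell^{(\delta+\kappa)\xi+\delta'\zeta}\varepsilon^\zeta=o\big(\ell^{\delta(\xi+\zeta)}\varepsilon^\zeta\big).\qquad\square$$

### A.3. Proof of Theorem 5.1

As in [4, 1], we show that the $L^2$ ball has much less prior mass than a prediction ball. Put $N=n^{d/(2\tau+2+d)}$ and $m=\lceil N\rceil$, so that $\theta=N^{-1/2}\chi W$. Let $G_1,G_2,\dots$ be independent standard normal variables. We use that the $j$th singular value of the embedding $H^k\subset L^2$, on a smooth domain or a cube, is of order $j^{-k/d}$ [9, Section 3.3].

*Prior mass.* Let $p=(\tau+1)/d$. Factoring through $L^2$, we can write $\|\chi W\|^2_{(H^1)^*}=\sum_j\sigma_j^2G_j^2$ with $\sigma_j\le Cj^{-p}$. The event that $|G_j|\le(j/m)^p$ for all $j\le m$ has probability at least $c^m(m!/m^m)^p\ge e^{-Cm}$. The terms with $j>m$ are independent of this event, and their sum has mean at most $Cm^{1-2p}$. Hence, with probability at least $e^{-CN}$,
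$$\|\theta\|_{(H^1)^*}\le CN^{-p}=C\sqrt{N/n}.$$
Fernique's theorem gives $\tilde\Pi^\tau(\|\theta\|_{C^2}>M)\le Ce^{-cM^2N}$, so we may also require $\|\theta\|_{C^2}\le M$ for a large constant $M$. The Cameron–Martin inequality and (B.1) now give
$$\tilde\Pi^\tau\big(\rho(\theta,\theta^\circ)\le C\sqrt{N/n}\big)\ge e^{-CN}\tag{A.9}$$
for every fixed $\theta^\circ\in H^\tau(\mathcal O)$ supported in the cube.

*Case $\tau\le\alpha$.* Take any fixed $\theta^*\in H^\alpha(\mathcal O)$ supported in the cube, for example the one with $F^*=0$. In the Karhunen–Loève expansion of $W$ on the cube, the first $m$ coefficients have standard deviation at least $cm^{-\tau/d}$. So the event $\|\theta-\theta^*\|_{L^2}\le aN^{-\tau/d}$ confines a standard normal vector in $\mathbb R^m$ to a ball of radius $Ca\sqrt m$. That ball has volume at most $(Ca)^m$.

For small $a$, (A.9) and Lemma A.1(i) show that the event has vanishing posterior mass. This suffices, because $N^{-\tau/d}\ge n^{-\alpha/(2\alpha+2+d)}$.

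*Case $\tau>\alpha$.* Let $\omega=n^{1/(2\alpha+2+d)}$, so that $\omega^d/N\to\infty$. Choose non-negative $\psi\in C_c^\infty(-1,1)$ and $\varphi\in C_c^\infty((-1,1)^d)$, both positive at the origin. For a small constant $c_K$, set
$$F^*(y)=c_K\omega^{-\alpha}\psi(y)\cos\omega y,\qquad v(x)=\varphi(x)\cos\big(\omega(x_1+\dots+x_d)\big).$$
Then $\|F^*\|_{H^\alpha}\le K$, $\|\theta^*\|_{C^2}\le C$ and $\langle\theta^*,v\rangle\ge c\omega^{-\alpha}$. Integration by parts, with the trace inequality for the boundary term, gives
$$\|\theta^*\|_{(H^1)^*}\le C\omega^{-\alpha-1},\qquad|\langle f,v\rangle|\le C\omega^{-\tau}\|f\|_{H^\tau}.$$
By the first bound, (B.1) and (A.9) with $\theta^\circ=0$, Lemma A.1 applies with $ns^2=Cn\omega^{-2\alpha-2}=C\omega^d$. By the second, $\langle\theta,v\rangle$ has prior variance at most $C\omega^{-2\tau}/N$.

For small $a$, the event $\|\theta-\theta^*\|_{L^2}\le a\omega^{-\alpha}$ forces $\langle\theta,v\rangle\ge c\omega^{-\alpha}$. Its prior mass is thus at most $\exp\{-cN\omega^{2(\tau-\alpha)}\}$. Since
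$$N\omega^{2(\tau-\alpha)}/\omega^d=(\omega^d/N)^{(2\tau+2)/d}\to\infty,$$
Lemma A.1(i) completes the proof. $\square$

### A.4. Proof of the "Theorem"

Let $d\ge6$, and take the DGP prior with $\beta=\alpha-1$, $\alpha^+\ge d\alpha$ and $M_0$ large. Let $\theta^*(x)=F(\frac14-|x|^2)$, where $F\in C^\alpha(\mathbb R)$ vanishes on $(-\infty,0]$. Then $f^*=K_{\min}+e^{\theta^*}$ is a $C^\alpha$ function of $x_1^2+\dots+x_d^2$, so it has generalised additive form.

We can write $\theta^*=F\circ\theta_0$, where $\theta_0$ is $\frac14-|x|^2$ times a smooth cutoff that equals one on $\{|x|\le\frac12\}$ and vanishes outside the unit ball. This structure has rate $n^{-\alpha/(2\alpha+1)}$. By Appendix B, Theorem 4.2 applies with $\zeta=(\alpha-2)/\alpha$. Together with Theorem 5.1 for $\tau=\alpha$, it gives both claims for $\theta$ whenever
$$\frac{\alpha}{2\alpha+2+d}<b<a<\frac{\alpha-2}{2\alpha+1}.$$
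Such exponents exist if $\alpha(d-3)>2d+4$, which holds because $d,\alpha\ge6$.

Both posteriors concentrate on supremum-norm balls. For $\tilde\Pi^\alpha$ this follows from Fernique's bound and Lemma A.1(i). On such balls the $L^2$ distances for $\theta$ and for $f$ are comparable. $\square$

### A.5. Proof of Proposition 4.3

We choose a truth with little prior mass and a deep decoy with more, and make them hard to tell apart.

Let $\mathcal O=(-1,1)$, $\alpha^+=10$, $\gamma(q)\propto10^{-q}$ and $\Theta=\{\theta\in C^2:\|\theta\|_\infty\le M_0\}$. The true class is the unit ball of $H^3$, with $q^*=0$, so $\varepsilon=\varepsilon_n^{\eta^*}=n^{-3/7}$. Put $u=n^{-2/5}$ and $s=n^{-9/20}$. Balls and distances refer to the supremum norm unless $\rho$ is named.

*The truth.* Place $k=\lfloor n^{1/8}\rfloor$ disjoint smooth bumps of width $1/k$ and height $\pm ck^{-3}$ in $[-\frac12,\frac12]$. The $2^k$ choices of sign give members of the true class at mutual distance greater than $2u$. One of them, $\theta_n^*$, therefore satisfies
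$$\Pi(\|\theta-\theta_n^*\|_\infty\le u)\le2^{-k}.\tag{A.10}$$

*The decoy.* There is an odd $g_0\in C_c^\infty(\mathbb R)$ with $|g_0|\le1$, $|g_0''|\le1$ and $g_0'(0)^2>3/2$. To obtain it, start from $\sqrt2x-x^2/2$ on $[0,\sqrt2]$, return slowly to zero, extend oddly and mollify. For large $M_0$, a dilate $g$ of $g_0$ satisfies $\|g\|_{C^2}\le M_0-1$ and $g'(0)^2\ge3M_0/2$. Define
$$\theta_n^\dagger=\omega^{-2}\cos(\omega\,g^{\circ q}),\qquad\omega=n^{1/1000},\quad q=\lfloor\log\ell\rfloor-5 .$$

The structures of depth $q$ with all $\alpha_i\in[10-1/\ell,10]$ have $\pi$-mass at least $\exp(-Cn^{1/20})$. For these, Lemma A.3 puts each component within $Cn^{-10/21}$ of its target with probability at least $\exp(-Cn^{1/21}\omega^{20})$. By Lemma A.4, the $s$-ball $B$ about $\theta_n^\dagger$ thus has
$$\Pi(B)\ge e^{-n^{1/10}}=e^{-ns^2}.$$

Next, $|(\theta_n^\dagger)''(0)|=g'(0)^{2q}$ and $\|\theta_n^\dagger\|_{C^3}\le\omega C^q$. Taking a second difference at $0$ with step $n^{-1/10}$ gives
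$$\|\theta-\theta_n^\dagger\|_\infty\le2u\quad\Longrightarrow\quad\|\theta\|_{C^2}\ge(3M_0/2)^q-1\ge c\,\ell^{\log(3M_0/2)}.\tag{A.11}$$

Both $\theta_n^*$ and $\theta_n^\dagger$ have norm between $cn^{-3/8}$ and $n^{-1/500}$. Choose $n_j$ so sparse that $\log n_j\ge2^j$ and all the $2u_j$-balls about the points of the sets $S_j=\{\theta^*_{n_j},\theta^\dagger_{n_j}\}$ are disjoint. From now on $n=n_j$. Take disjoint intervals $J,I_0,I_1,\dots\subset\mathcal O$, with $J$ centred at $0$ and $|I_j|$ of order $2^{-j}$.

*Part (a).* Define $\mathcal G_1(\theta)$ as follows:

- on $I_0$, it is the pointwise power $\theta^{501}$, transported affinely from $\mathcal O$;
- on $I_j$ for $j\ge1$, it is the constant $\min\{u_j,\operatorname{dist}(\theta,S_j)\}$;
- elsewhere it is zero.

This map is bounded and Lipschitz on $\Theta$. It satisfies $\|\theta-\theta'\|_{L^2}\le C\rho(\theta,\theta')^{1/501}$, so Condition 2.3 holds. (To allow $M<1$ as well, as [1] does, take the geometric mean with the bound $\|\theta-\theta^*\|_{L^2}\le CM$, valid for each $\theta^*$ once $r$ is small.)

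We have $\rho(\theta_n^*,\theta_n^\dagger)\le2/n$, so $\rho(\theta,\theta_n^*)\le Cs$ on $B$. The values on $I_j$ show that
$$A=\{\theta:\rho(\theta,\theta_n^*)<\ell^\delta\varepsilon\}$$
is contained in the union of the $u$-balls about $\theta_n^*$ and $\theta_n^\dagger$. By Theorem 4.1, the posterior concentrates on $A$. By (A.10) and Lemma A.1(i), the first ball has expected posterior mass at most $2^{-k/2}e^{Cn^{1/10}}\to0$. So the posterior concentrates on the second ball, and (A.11) proves (a).

*Part (b).* Let $b_j:\Theta\to[0,1]$ be Lipschitz, equal to one on the $u_j$-ball about $\theta_{n_j}^\dagger$ and zero outside the $2u_j$-ball. For frequencies $w_j$ to be chosen, set
$$\mathcal G_2(\theta)(x)=\mathcal G_1(\theta)(x)+\mathbf 1_J(x)\sum_ju_jb_j(\theta)\cos\big(w_j\theta(0)x\big).$$
Conditions 2.1 and 2.3 still hold. By (A.11), only finitely many $b_j$ are non-zero on any $C^2$ ball, so Condition 2.2 holds too. The law of the data under $\theta_n^*$ is unchanged.

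Since $\inf_w\|\cos(w\,\cdot)\|_{L^2(J)}>0$, the set $A$ now lies in the $u$-ball about $\theta_n^*$ alone. Let $R_1,R_2$ denote the likelihood ratio $p_\theta/p_{\theta_n^*}$ for the two maps. Then $E_{\theta_n^*}\int_AR_2\,d\Pi\le2^{-k}$. It remains to show that $\int_BR_2\,d\Pi\ge e^{-Cn^{1/10}}$ with probability tending to one.

For $R_1$, this bound follows from (A.2) and Markov's inequality. On $B$,
$$R_2=R_1\prod_{i:X_i\in J}h_i\big(w_j\theta(0)X_i\big),\qquad h_i(\phi)=\exp\big(u\epsilon_i\cos\phi-\tfrac12u^2\cos^2\phi\big).$$
The $X_i$ are almost surely rationally independent. Also $\theta(0)$ has a Lebesgue density under $\Pi$: given the inner layers, it is a non-degenerate Gaussian variable conditioned on an event of positive probability. Expand the $h_i$ in Fourier series and let $w_j\to\infty$ with $n$ fixed. The Riemann–Lebesgue lemma gives, almost surely,
$$\int_BR_2\,d\Pi\to H\int_BR_1\,d\Pi,\qquad H=\prod_{i:X_i\in J}\frac1{2\pi}\int_0^{2\pi}h_i .$$
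Finally $EH=1$ and $EH^2\le\cosh(u^2)^n\le e^{nu^4}\to1$, so $H\to1$ in probability as $j\to\infty$. Choosing each $w_j$ large enough gives the required bound. Hence $\Pi(A\mid D_n)\to0$ in probability, for every $\delta$. $\square$

## Appendix B. PDE Results

These estimates are used only for the examples. We rely on standard elliptic theory [11]. Condition 2.1 is [17, Lemma 20] for Darcy's problem, and follows from the maximum principle for the Schrödinger problem.

### B.1. Darcy's Problem

*Lipschitz estimates.* Let $u_i$ solve (1.1) with $f_i=K_{\min}+e^{\theta_i}$. Given $\varphi\in L^2$, let $w\in H_0^1$ solve $\nabla\cdot(f_1\nabla w)=\varphi$. Then
$$\langle u_1-u_2,\varphi\rangle=\int(f_1-f_2)\nabla u_2\cdot\nabla w .$$
The energy estimate bounds $\|\nabla u_2\|_{L^2}\|\nabla w\|_{L^2}$ by $C\|\varphi\|_{L^2}$, with $C$ independent of the $\theta_i$. Hence $L(M)$ can be taken independent of $M$.

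On a $C^2$ ball we also have $\|u_2\|_{C^2}\le C$ and $\|w\|_{H^2}\le C\|\varphi\|_{L^2}$. Moreover $f_1-f_2$ is $\theta_1-\theta_2$ times a function bounded in $C^1$. The same identity then gives the estimate of [17, 13]:
$$\rho(\theta_1,\theta_2)\le C_M\|\theta_1-\theta_2\|_{(H^1)^*}\qquad\text{if }\|\theta_1\|_{C^2},\|\theta_2\|_{C^2}\le M.\tag{B.1}$$

*Stability.* Let $\beta\ge2$ be an integer and $\Theta=\{\theta\in C^\beta:\|\theta\|_\infty\le M_0\}$, which contains all DGP draws. Fix $\theta^*\in\Theta$, let $\theta\in\Theta$ satisfy $\|\theta\|_{C^\beta}\le M$, and put $v=(f-f^*)/f^*$. The solutions $u,u^*$ satisfy $\nabla\cdot(vf^*\nabla u^*)=\nabla\cdot(f\nabla(u^*-u))$. Testing against $-vu^*$, as in [3], gives
$$\tfrac12\int v^2\big(f^*|\nabla u^*|^2-gu^*\big)\le CM\|u-u^*\|_{H^2}\|v\|_{L^2}.$$
The weight on the left is bounded away from zero, since $u^*<0$ in $\mathcal O$ and $\nabla u^*\ne0$ on $\partial\mathcal O$ by Hopf's lemma. Thus $\|\theta-\theta^*\|_{L^2}\le CM\|u-u^*\|_{H^2}$.

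The equation $\Delta u=g/f-\nabla\log f\cdot\nabla u$ gives $\|u\|_{H^{k+1}}\le CM^k(1+\|u\|_{H^k})$ for $1\le k\le\beta$. So $\|u\|_{H^{\beta+1}}\le CM^{\beta(\beta+1)/2}$. Interpolating $H^2$ between $L^2$ and $H^{\beta+1}$ proves Condition 2.3 with $\xi=\beta+1$ and $\zeta=(\beta-1)/(\beta+1)$.

### B.2. Schrödinger Problem

The difference $w=u_1-u_2\in H_0^1$ solves $\frac12\Delta w-e^{\theta_1}w=(e^{\theta_1}-e^{\theta_2})u_2$. Testing against $-w$, and using Poincaré's inequality and Condition 2.1, gives $\|w\|_{L^2}\le C\|e^{\theta_1}-e^{\theta_2}\|_\infty$. So $L(M)$ can again be taken independent of $M$.
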